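# A Mirror Law for Error Exponents in Online Softmax Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing the learning rate lowers the classification error of online softmax training. We ask whether this gain must be paid for later in the run, and answer the question for all schedules in the teacher–student model of Kühn, Thelge and Rosenow. If the error is $O(\alpha^{-\nu})$ in training time $\alpha$, with $1/3<\nu<1/2$, then it never falls below order $\alpha^{-(1-\nu)}$. The cause is that the student's norm, which controls the gradient noise, can grow only as squared error accumulates. We determine every attainable pair of worst and best exponents along a run, and find a discontinuity at $1/3$. The smallest error that can be maintained at all times is of order $\alpha^{-1/2}(\log\alpha)^{-1/4}$. At a known stopping time $T$, the optimum is $T^{-2/3}$ with a capped learning rate and $T^{-1}$ without a cap. In all three cases we give the exact prefactor and an optimal schedule. For capped rates, the single-run obstructions also hold almost surely in fixed dimension, even for adaptive learning-rate rules.

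## 1 Introduction

A scaling law in training time describes a model together with the schedule that trains it. For softmax classifiers with sharp targets, a constant learning rate gives a test loss with exponent $1/3$ (Liu et al., 2026). Kühn, Thelge and Rosenow (2026), cited below as KTR, found the same exponent for the classification error $\epsilon_g$ in a solvable model, and showed that annealing changes it. A learning rate $\eta\asymp\alpha^{-\gamma}$ gives $\epsilon_g\asymp\alpha^{-(2+\gamma)/6}$ for $0\le\gamma<1$. This exponent approaches $1/2$ and then drops to zero at $\gamma=1$.

Annealing also slows the growth of the student's norm. A student of small norm keeps receiving noisy updates from examples that it already classifies correctly. This raises a question: does being accurate early in a run limit how accurate the same run can become later?

**Our contributions.** It does, and the trade-off can be computed exactly. Lemma 2 bounds the growth of the norm by the accumulated error. Theorem 3 turns this into a mirror law: a run that stays polynomially ahead of $\alpha^{-1/3}$ can dip below $\alpha^{-1/2}$ only as far, on a logarithmic scale, as it rises above it. Theorems 4, 6 and 8 solve the three extreme scheduling problems, including prefactors.

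| Error is measured | Optimal order | Optimal schedule |
|---|---|---|
| at all times | $\alpha^{-1/2}(\log\alpha)^{-1/4}$ | a multiple of $\sqrt{\log\alpha}/\alpha$ |
| at time $T$, rate capped | $T^{-2/3}$ | constant until $T/4$, then inverse-time decay |
| at time $T$, no cap | $T^{-1}$ | exponential ramp, then decay |

Each rate improves on every power-law schedule. Proposition 5 resolves the jump at $\gamma=1$, and Theorem 9 treats the stochastic algorithm in fixed dimension.

We write $f\sim g$ for $f/g\to1$, and $f\asymp g$ when the ratio lies between positive constants. The positive constants $c,C$ may change between lines.

## 2 Related work

The closest work is KTR, whose closure and boundary-layer expansion we use. They analyze constant and power-law schedules, with bounded residual variance. Optimizing over all schedules requires estimates for unbounded variance and for runs that do not track a noise floor. Lee et al. (2026) study the *loss* in a similar model. They report that schedules with a bounded peak preserve its one-third exponent, and that a steeper decay needs an unbounded peak followed by annealing. We show that the *error* exponent doubles under any fixed cap.

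One-third error laws also hold for the online perceptron (Biehl and Riegler, 1994) and for the hinge loss (Sclocchi and Wyart, 2024). An annealed perceptron attains error of order $1/\alpha$ at all times (Barkai et al., 1995), as does the optimized update of Kinouchi and Caticha (1992). Our greedy rate follows the local optimization used in that literature. The obstruction found here is absent for the perceptron, because its update does not depend on the weight norm.

Saad and Rattray (1997) optimized schedules globally through order-parameter equations. They, and later Wu et al. (2018), observed that greedy rates can be poor in the long run. Bordelon and Mori (2026) and Li et al. (2026) derive stable-then-decay schedules for regression with power-law spectra. Li et al. also show that fixed nonincreasing profiles are suboptimal there. In standard convex settings, an unknown horizon costs logarithmic or condition-number factors in the worst case (Jain et al., 2019; Ge et al., 2019; Kornowski and Shamir, 2026). Here it costs a power of $T$ on one isotropic problem, against all schedules.

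## 3 Online dynamics under an arbitrary schedule

### 3.1 Model assumptions

*(A1) Data.* Inputs are $\xi\sim\mathcal N(0,I_N)$. There are $K\ge2$ teachers with $J_a^*\cdot J_c^*=N\delta_{ac}$. The teacher fields are $u_a=J_a^*\cdot\xi/\sqrt N$, and the label is $y=\arg\max_a u_a$.

*(A2) Training.* The student has logits $t_a=J_a\cdot\xi/\sqrt N$, probabilities $p=\operatorname{softmax}(t)$, prediction $\hat y=\arg\max_a t_a$, and error $\epsilon_g=\Pr(\hat y\ne y)$. Put $g=e_y-p$. Step $\mu$ adds to $J_a$ the average of $\eta g_a\xi/\sqrt N$ over $b$ fresh examples. The batch size $b$ is fixed, and $\alpha=\mu/N$.

*(A3) Thermodynamic limit.* We use the permutation-symmetric $N\to\infty$ dynamics of KTR. Up to a common shift, $t_a=Du_a+\sqrt\Delta\,z_a$ with independent standard Gaussians $z_a$. Here $D$ is the alignment and $\Delta$ is the residual variance. The initial state has $D\ge0$ and $\Delta>0$. Standard Gaussian initialization gives $(D,\Delta)=(0,1)$.

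*(A4) Schedules.* The rate $\eta(\alpha)\ge0$ is any measurable, locally bounded function.

**Assumption scope.** (A4) allows warmup, restarts and unbounded growth. Since the limiting dynamics is deterministic, it also covers feedback from the current state. Section 6 drops (A3).

### 3.2 Exact equations for angle and alignment

Let $\varphi,\Phi$ be the standard normal density and distribution function. Define

$$
\lambda=K\int\varphi^2\Phi^{K-2},\qquad \beta=\frac{\pi^2}{6},\qquad \kappa=\log2-\frac12,\qquad \Gamma_K=\frac{(K-1)\lambda}{\sqrt\pi},
$$

and $\mathcal B(\Delta)=\langle2\log(2\cosh(\sqrt{\Delta/2}\,z))-1\rangle$, where brackets denote Gaussian averages. The function $\mathcal B$ increases from $\mathcal B(0)=2\kappa$.

The closure of KTR (Lemma 1 and Appendices A.1–A.2) reads

$$
\dot D=\eta F,\qquad \dot\Delta=-2\eta\chi\Delta+\frac{\eta^2}{b}S, \tag{1}
$$

$$
\chi=\frac{\langle1-|p|^2\rangle}{K-1},\qquad S=\frac{\langle|g|^2\rangle}{K-1},\qquad F=\frac{\langle g\cdot u\rangle}{K-1}=\lambda-D\chi>0 .
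$$

The functions $F,\chi,S$ are bounded, and smooth for $\Delta>0$. Hence (1) has a unique global solution, with $\Delta>0$ and $D$ nondecreasing.

Set $r=\sqrt\Delta/D$ and $R=\sqrt{D^2+\Delta}$. We quote four further results of KTR.

- **(Q1)** (Theorem 3, Appendix A.3.) The error depends only on $r$, and $\epsilon_g\sim\Gamma_Kr$ as $r\to0$. As $D\to\infty$, uniformly for bounded $\Delta$, we have $\chi\sim\lambda/D$ and
$$
F\sim\frac{\lambda(\beta+\Delta)}{2D^2},\qquad S\sim\frac{\lambda\mathcal B(\Delta)}{D}. \tag{2}
$$
- **(Q2)** (Appendix A.2.) For all $D,\Delta\ge0$, $\langle1-p_{\hat y}\rangle\le C/(1+R)$ and $S\le C(1+\sqrt\Delta)\chi$.
- **(Q3)** (Corollary 4, Appendix A.4.) For $\bar\eta>0$, the function $(\bar\eta/b)\mathcal B(\Delta)-2\Delta$ has one zero $\Delta_*$ and is negative beyond it. At constant rate $\bar\eta$, $\Delta\to\Delta_*$ and $D^3\sim v\alpha$, where $v=\frac32\lambda\bar\eta(\beta+\Delta_*)$.
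- **(Q4)** (Appendix A.5.) If $\eta\to0$ and $\int_0^\infty\eta=\infty$, then $\Delta\to0$ and $D^3\sim\frac32\lambda\beta\int_0^\alpha\eta$.

**Lemma 1 (Angle and alignment).** *Let $I=D^2/\Delta$ and $\theta=\eta DS/(\lambda b\Delta)$. For $D>0$,*

$$
\dot I=\frac{\lambda^2b}{S}\,\theta(2-\theta),\qquad \dot D=\lambda b\,\theta\,\frac{r^2DF}{S}. \tag{3}
$$

*For all $D\ge0$ and $\Delta>0$, with constants depending only on $K$,*

$$
\epsilon_g\asymp\min\{1,r\},\qquad S\asymp\epsilon_g+\frac1{1+D},\qquad F\asymp S^2. \tag{4}
$$

*The asymptotics (2) hold whenever $D\to\infty$ and $r\to0$, with no bound on $\Delta$.*

The control $\theta$ is the learning rate in units of the greedy rate. The error falls fastest at $\theta=1$ and stays constant at $\theta=2$. With $\omega=\eta/D$, the first equation in (3) can also be written as

$$
\frac{d}{d\alpha}r^2=-2\lambda\omega r^2+\frac{\omega^2S}{b}. \tag{5}
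$$

All proofs are in Appendix A.

## 4 Past errors limit future accuracy

**The error budget.** Lemma 1 gives two speed limits:

$$
\dot I\le C(1+D),\qquad\text{and}\qquad \frac{d}{d\alpha}\frac1r\le C\quad\text{when }r\le1. \tag{6}
$$

Fast learning therefore needs a large alignment. For $r\le1\le D$, the alignment grows at rate

$$
\dot D\asymp\theta\,(r^2+Dr^3). \tag{7}
$$

One might try to gain alignment cheaply through short bursts of very large $\theta$. The next lemma rules this out.

**Lemma 2 (Error budget).** *Suppose that $r\le1$ for all $\alpha\ge\alpha_1$. Then*

$$
D(\alpha)\le C\Big(1+\int_{\alpha_1}^\alpha\epsilon_g^2\Big)\exp\Big(C\int_{\alpha_1}^\alpha\epsilon_g^3\Big),
$$

*where $C$ depends only on $K$, $b$ and the state at $\alpha_1$.*

**Attainable exponents.** Define the worst and best exponents of a run by

$$
\nu_-=\liminf_{\alpha\to\infty}\frac{\log(1/\epsilon_g)}{\log\alpha},\qquad \nu_+=\limsup_{\alpha\to\infty}\frac{\log(1/\epsilon_g)}{\log\alpha}.
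$$

**Theorem 3 (Mirror law).** *Under (A1)–(A4), if $\epsilon_g=O(\alpha^{-\nu})$ with $1/3<\nu<1/2$, then $\epsilon_g\ge c\,\alpha^{-(1-\nu)}$ for all large $\alpha$. A pair $(\nu_-,\nu_+)$ is attained by some schedule if and only if*

$$
0\le\nu_-\le\nu_+\le
\begin{cases}1,&\nu_-\le1/3,\\ 1-\nu_-,&\nu_->1/3.\end{cases}
$$

For example, take $0<\gamma<1$. A run that keeps up with the annealed curve $\alpha^{-(2+\gamma)/6}$ can never beat order $\alpha^{-(4-\gamma)/6}$, whatever cooldowns it contains.

The theorem also gives the exponent $1/3$ a meaning that does not refer to a constant learning rate. It is the threshold at which $\int\epsilon_g^3$ diverges and the exponential term in the budget becomes available. At this threshold the best attainable exponent jumps from $2/3$ to $1$.

## 5 Optimal schedules and their prefactors

### 5.1 Accuracy at all times

Theorem 3 implies $\nu_-\le1/2$. The exact limit lies a logarithmic factor beyond the square-root law.

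**Theorem 4 (Optimal error at all times).** *Under (A1)–(A4), every schedule satisfies*

$$
\limsup_{\alpha\to\infty}\ \alpha^{1/2}(\log\alpha)^{1/4}\,\epsilon_g(\alpha)\ \ge\ \Gamma_K\sqrt{\frac{9\kappa}{2\pi\lambda b}} .
$$

*If $\eta(\alpha)\sim\dfrac{3\pi}{4\lambda}\dfrac{\sqrt{\log\alpha}}{\alpha}$, the limit exists and equals the right side.*

Along this schedule $D\sim\frac\pi2\sqrt{\log\alpha}$, for every $K$ and $b$. The schedule belongs to a family that fills the jump between $\gamma<1$ and $\gamma=1$.

**Proposition 5 (Critical schedules).** *Let $\eta\sim a\sqrt{\log\alpha}/\alpha$ with $a>0$, and put $x=(\lambda^2a^2/\beta)^{1/3}$. If $x\le1/2$, then $\epsilon_g=\alpha^{-x+o(1)}$. If $x>1/2$, then*

$$
\epsilon_g^2\sim\Gamma_K^2\,\frac{2\kappa}{\lambda b\sqrt\beta}\,\frac{x^{3/2}}{2x-1}\,\frac1{\alpha\sqrt{\log\alpha}} .
$$

Thus the amplitude $a$ tunes the exponent continuously from $0$ to $1/2$.

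### 5.2 Accuracy at a known stopping time

Let $\epsilon^*(T,\bar\eta)$ be the infimum of $\epsilon_g(T)$ over schedules with $\eta\le\bar\eta$.

**Theorem 6 (Capped rate: two-thirds law).** *Fix $0<\bar\eta<\infty$, and let $v$ be as in (Q3). As $T\to\infty$,*

$$
\epsilon^*(T,\bar\eta)\sim\Gamma_K\sqrt{\frac{8\kappa}{3\lambda b}}\Big(\frac4v\Big)^{1/6}T^{-2/3}.
$$

*This value is attained asymptotically by*

$$
\eta(\alpha)=\frac{\bar\eta}{1+\lambda\bar\eta\,(\alpha-T/4)_+/D_1},\qquad D_1=(vT/4)^{1/3}. \tag{8}
$$

*Every asymptotically optimal family of schedules has $\frac1T\int_0^T\eta\to\bar\eta/4$.*

The fraction $1/4$ is independent of $K$, $b$ and $\bar\eta$. Spending a fraction $\phi$ of the run at the cap produces alignment proportional to $\phi^{1/3}$. In the remaining time, $I$ grows at a rate proportional to that alignment. The product $\phi^{1/3}(1-\phi)$ is largest at $\phi=1/4$.

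Common cooldowns miss the optimal exponent.

**Proposition 7 (Standard cooldowns).** *Let $k\ge0$ and $\eta\asymp(1-\alpha/T)^k$, with constants independent of $T$. Then $\epsilon_g(T)\asymp T^{-(2k+1)/(3k+3)}$.*

Linear decay to zero therefore gives exponent $1/2$, and cosine decay to zero gives $5/9$.

**Theorem 8 (No cap: inverse-time law).** *Let $j(w)=w\mathcal B(w^{-2})$ and $\mathcal J=\min_{z>0}\frac1z\int_0^zj$. Then $0<\mathcal J<2/\sqrt\pi$, and*

$$
\epsilon^*(T,\infty)\sim\frac{2(K-1)\mathcal J}{\sqrt\pi\,b\,T}.
$$

Plain softmax SGD can thus reach the order of the Bayes-optimal error (Cornacchia et al., 2023) at a chosen time. By Theorem 3, a single run that does so at arbitrarily late times has $\nu_-\le1/3$.

## 6 Fixed dimension and adaptive rules

The obstructions do not come from taking $N\to\infty$ first. They persist for the stochastic algorithm, even if the learning rate can react to its fluctuations.

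**Theorem 9 (Finite-dimensional barrier).** *Assume (A1)–(A2), with $b=1$ and fixed $N\ge N_0(K,\bar\eta)$. Suppose the centered initial weights are not a multiple of the centered teacher weights. Let each $\eta_\mu\in[0,\bar\eta]$ be any measurable function of the teacher, the initial weights and the examples used before step $\mu$. Then, almost surely,*

$$
\nu_-+\nu_+\le1\qquad\text{and}\qquad\limsup_{\alpha\to\infty}\alpha^{1/2}(\log\alpha)^{1/4}\epsilon_g>0 .
$$

## 7 Discussion and scope

In this model, a schedule with smaller intermediate errors can leave less room for a final improvement. Errors build alignment, alignment suppresses gradient noise, and only a student with little noise can reduce its error quickly. The optimal exponent consequently depends on when the error is measured.

The results concern the last iterate, isotropic Gaussian inputs, noiseless labels and a fixed batch size. They do not cover iterate averaging, explicit rescaling of the weights, or step sizes that depend on the current example. Attainability and exact prefactors are proved for the limiting equations (1). In fixed dimension we prove only the lower bounds of Theorem 9. We report no simulations. The exponents in Proposition 7 and the fraction $1/4$ are the most direct predictions to test in larger networks.

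## Appendix A: Proofs

Differential inequalities hold almost everywhere. Primes denote time derivatives, except in A.7.

### A.1 Lemma 1: angle and alignment

Differentiate $I=D^2/\Delta$ and use $F=\lambda-D\chi$. The terms containing $\chi$ cancel, leaving

$$
\dot I=2\lambda\frac{\eta D}{\Delta}-\frac Sb\Big(\frac{\eta D}{\Delta}\Big)^2 .
$$

This gives (3). The error is a positive continuous function of $r\in(0,\infty]$, so (Q1) gives $\epsilon_g\asymp\min\{1,r\}$.

For $S$, observe that

$$
|g|\ge1-p_y\ge\max\{1-p_{\hat y},\ \tfrac12\mathbf 1\{\hat y\ne y\}\}.
$$

The logits in (A3) are independent Gaussians of variance $R^2$. The top two differ by at most one with probability at least $c/(1+R)$, and then $1-p_{\hat y}\ge1/(eK)$. Thus $S\ge c(\epsilon_g+1/(1+R))$. Conversely, $\big||g|^2-|e_y-e_{\hat y}|^2\big|\le4(1-p_{\hat y})$, so (Q2) gives

$$
(K-1)S=2\epsilon_g+O\big(1/(1+R)\big). \tag{9}
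$$

For $F$, note that $\chi$ depends only on $R$. Let $f(R)=\lambda-R\chi(R)$ be the value of $F$ at $(D,\Delta)=(R,0)$. Then

$$
F=\lambda\Big(1-\frac DR\Big)+\frac DR\,f(R),\qquad \frac DR=(1+r^2)^{-1/2}. \tag{10}
$$

The function $f$ is positive and continuous, and $f(R)\sim\lambda\beta/(2R^2)$ by (Q1). If $r\le1$, then $R\asymp D$. If $r>1$, both $S$ and $F$ are of order one. This proves (4).

Now let $D\to\infty$ and $r\to0$. Equation (10) gives the asymptotics of $F$. For $S$, pass to a subsequence on which $\Delta$ is bounded or tends to infinity. The bounded case is (Q1). In the other case $1/R=o(r)$, so (9) gives $S\sim2\lambda r/\sqrt\pi$. This agrees with (2), because dominated convergence gives

$$
\mathcal B(\Delta)=2\sqrt{\Delta/\pi}-1+o(1)\qquad(\Delta\to\infty). \tag{11}
$$

∎

### A.2 Lemma 2: error budget

Put $\Omega=\lambda^2b\,r^2(\beta+\Delta)/S$. Let $A$ be an upper bound for $2D^2F/[\lambda(\beta+\Delta)]$ on the time interval considered. By (4), $A$ can be chosen to depend only on $K$. Equation (3) gives $(D^2)'\le A\theta\Omega$.

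Since $D$ is nondecreasing, $(\log\Delta)'\ge(\log r^2)'=-r^2\dot I$. For any constant $q>1$, therefore,

$$
(\Delta+\beta\log\Delta)'\ge\Omega(\theta^2-2\theta)\ge\Omega\big(2(q-1)\theta-q^2\big).
$$

Combining the two inequalities eliminates the control:

$$
\frac d{d\alpha}\Big[\frac{2(q-1)}{A}D^2-\Delta-\beta\log\Delta\Big]\le q^2\Omega . \tag{12}
$$

Choose $q$ so that the coefficient of $D^2$ is $2+\beta$, and call the bracket $\Psi$. Since $\log\Delta\le\Delta\le D^2$, we have $\Psi\ge D^2$. From (4) and $D\ge D(\alpha_1)>0$, we get $\Omega\le C(Dr^2+D^2r^3)$. Hence

$$
(\sqrt\Psi)'\le Cr^2+Cr^3\sqrt\Psi .
$$

Gronwall's inequality and $r\asymp\epsilon_g$ finish the proof. ∎

### A.3 Theorem 3: mirror law

**Necessity.** Suppose $\epsilon_g=O(\alpha^{-\nu})$ with $1/3<\nu<1/2$. Lemma 2 gives $D=O(\alpha^{1-2\nu})$, and (6) then gives $I=O(\alpha^{2-2\nu})$. This is the first claim.

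If $\nu_->1/3$, let $\nu\uparrow\min\{\nu_-,1/2\}$. We obtain $\nu_-\le\nu_+\le1-\min\{\nu_-,1/2\}$, which forces $\nu_-\le1/2$ and $\nu_+\le1-\nu_-$. The second bound in (6) gives $\nu_+\le1$ for every run.

**One cycle.** Call $(\nu,\zeta)$ *strict* if $0<\nu<\zeta<1$ and either $\nu<1/3$ or $\nu+\zeta<1$. The region in the theorem is the closure of the set of strict pairs.

Fix a strict pair and a large $T$. Suppose that $r=T^{-\nu}$ and $D\ge1$ at some time before $T/2$. Use $\theta=2$ until time $T$. This holds $r$ fixed, and (7) gives

$$
D(T)\ge\max\{cT^{1-2\nu},\ \exp(cT^{1-3\nu})\}.
$$

On $[T,2T]$, prescribe that $s=1/r$ rises linearly from $T^\nu$ to $T^\zeta$. For any $D\ge D(T)$, this curve satisfies

$$
\dot I\,S\le C\dot s\,(1+s/D)\le CT^{\zeta-1}+CT^{2\zeta-1}/D(T).
$$

The right side tends to zero as $T\to\infty$ because the pair is strict. For large $T$, the curve is therefore realized by

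$$
\theta=1+\sqrt{1-\dot IS/(\lambda^2b)}\in[1,2].
$$

By (7), $D$ remains finite, so this feedback defines a locally bounded schedule.

**Concatenation.** The cycle ends at time $2T$ with $r=T^{-\zeta}$. It can be followed by a cycle for any strict pair $(\tilde\nu,\tilde\zeta)$ with $\tilde\nu<\zeta$. Indeed, the new scale $T^{\zeta/\tilde\nu}$ exceeds $4T$ when $T$ is large. In particular, repeating one pair sends the scale to infinity.

Given a target in the closure, choose strict pairs $(\nu_k,\zeta_k)$ converging to it, with $\nu_{k+1}<\zeta_k$. Off the diagonal, a tail of any approximating sequence works. For a target $(\nu,\nu)$, take $(\nu-2\delta_k,\nu+\delta_k)$ if $\nu>0$ and $(\delta_k,2\delta_k)$ if $\nu=0$, with small $\delta_k\downarrow0$.

Put $(1/4,3/4)$ at the front of the list. By (Q3), a sufficiently long constant-rate phase allows its first cycle to start. Repeat each pair until the scale is large enough for the next one.

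In a cycle for $(\nu,\zeta)$, the ratio $\log(1/r)/\log\alpha$ decreases to $\nu$ during the hold. It then stays in $[\nu-o(1),\zeta]$ and ends at $\zeta-o(1)$. Its lower and upper limits are therefore the target pair. ∎

### A.4 Theorem 4 and Proposition 5: accuracy at all times

**Lower bound.** Write $L=\log\alpha$, and suppose $r^2\le M/(\alpha\sqrt L)$ for all large $\alpha$. By (Q1), it suffices to prove $M\ge9\kappa/(2\pi\lambda b)$.

Lemma 2 shows that $d_*=\limsup D/\sqrt L$ is finite. Thus $\Delta=O(\sqrt L/\alpha)$, and $-\log\Delta\ge L-o(L)$. Also $D\to\infty$, since otherwise (6) would give $I=O(\alpha)$.

By (2), inequality (12) now holds at late times with any $A>1$, and

$$
\Omega\sim\frac{\lambda b\beta}{2\kappa}Dr^2 .
$$

Integrate (12) with $q=4/3$ and divide by $L$. Pass to a sequence on which $D/\sqrt L\to d_*$, and then let $A\downarrow1$. This yields

$$
\frac23d_*^2+\beta\le\frac{16}{9}\,\frac{\lambda b\beta}{2\kappa}\,Md_* .
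$$

In particular $d_*>0$. The left side is at least $2d_*\sqrt{2\beta/3}=2\pi d_*/3$. Dividing by $d_*$ gives $M\ge9\kappa/(2\pi\lambda b)$.

**Critical schedules.** If $\eta\sim a\sqrt L/\alpha$, then $\int_0^\alpha\eta\sim\frac23aL^{3/2}$. By (Q4) and (2),

$$
D\sim\sqrt{\beta xL},\qquad \lambda\omega\sim x/\alpha,\qquad S\sim2\kappa\lambda/D .
$$

For $w=\alpha\sqrt L\,r^2$, equation (5) becomes

$$
\frac{dw}{dL}=(1-2x+o(1))\,w+\frac{2\kappa x^{3/2}}{\lambda b\sqrt\beta}+o(1).
$$

Compare with linear equations having constant coefficients. If $x>1/2$, then $w$ converges to $2\kappa x^{3/2}/[\lambda b\sqrt\beta(2x-1)]$. If $x\le1/2$, then $(\log w)/L\to1-2x$. This proves Proposition 5.

The choice $a=3\pi/(4\lambda)$ gives $x=3/2$ and $w\to9\kappa/(2\pi\lambda b)$, which completes Theorem 4. ∎

### A.5 Theorem 6 and Proposition 7: capped rates

The estimates in this section are uniform over schedules with $\eta\le\bar\eta$.

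**Alignment.** By (Q2),

$$
\dot\Delta\le\eta\chi\big[-2\Delta+C\bar\eta(1+\sqrt\Delta)\big],
$$

so $\Delta\le M$ for a constant $M$. Then (4) gives $F\asymp(1+D)^{-2}$, and

$$
\frac d{d\alpha}(1+D)^3\asymp\eta . \tag{13}
$$

Fix $\delta>0$. For large $D$ and $\Delta\in[\Delta_*+\delta,M]$, (Q1) and (Q3) give

$$
\dot\Delta\le-c_\delta\eta/D\le-\tilde c_\delta(D^2)' .
$$

Hence $\Delta\le\Delta_*+\delta$ once $D$ exceeds a threshold independent of the schedule. Put $\phi=\int_0^T\eta/(\bar\eta T)$. Integrating $(D^3)'=3\eta D^2F$ with (2), and letting $\delta\downarrow0$, we find

$$
D(T)^3\le(v\phi+o(1))T. \tag{14}
$$

**Lower bound on the error.** Take $\delta<\Delta(0)$, and let $\alpha_1$ be the last time in $[0,T]$ with $\Delta\ge\delta$. Then $I(\alpha_1)=O(T^{2/3}/\delta)$. By (6), the times with $D\le1$ add at most $O(T)$ to $I$.

At all other times after $\alpha_1$, an increase of $I$ requires $\theta<2$, and hence

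$$
\eta<\frac{2\lambda b\Delta}{DS}\le C\delta .
$$

By the definition of $\phi$, such times have measure at most $(1-\phi+C\delta)T$. At these times, (2), (3) and $\mathcal B\ge2\kappa$ give

$$
\dot I\le(1+\delta)\frac{\lambda b}{2\kappa}D(T)+C_\delta .
$$

Use (14), let $T\to\infty$, and then let $\delta\downarrow0$:

$$
I(T)\le\frac{\lambda b}{2\kappa}v^{1/3}\big[\phi^{1/3}(1-\phi)+o(1)\big]T^{4/3}.
$$

The function $\phi^{1/3}(1-\phi)$ has its unique maximum at $1/4$. With (Q1), this proves the lower bound and shows that attaining it requires $\phi\to1/4$.

**Attainment.** Under (8), (Q3) gives $D(T/4)\sim D_1$. After that time, $\eta=D_1/(\lambda\tau)$ with $\tau=\alpha-T/4+D_1/(\lambda\bar\eta)$. The integral of $\eta$ over the cooldown is $O(T^{1/3}\log T)$. By (13), $D\sim D_1$ throughout the cooldown.

For $w=D_1\tau r^2$, equations (2) and (5) give, uniformly,

$$
\frac{dw}{d\log\tau}=-(1+o(1))\,w+(1+o(1))\frac{\mathcal B(\Delta)}{\lambda b}.
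$$

The initial value and the source are bounded, so $w$ is bounded. Consequently $\Delta=O(D_1/\tau)\to0$ for $\tau\ge\sqrt T$. This last range has diverging length in $\log\tau$, so the final value of $w$ tends to $2\kappa/(\lambda b)$. Therefore $r(T)^2\sim8\kappa/(3\lambda bD_1T)$, as claimed.

**Standard cooldowns.** Now put $\tau=T-\alpha$ and $\tau_0=T^{(k+1/3)/(k+1)}$. On $[T/2,T]$, (13) and (4) give

$$
D\asymp T^{1/3},\qquad S\asymp T^{-1/3},\qquad \omega\asymp\tau^k/\tau_0^{k+1}.
$$

Solve the linear equation (5) from time $T/2$. The initial value is damped by $\exp(-cT^{2/3})$. The source contribution is bounded above and below, with different constants, by

$$
CT^{-1/3}\int_0^{T/2}\frac{\tau^{2k}}{\tau_0^{2k+2}}\,e^{-c(\tau/\tau_0)^{k+1}}d\tau\asymp\frac{T^{-1/3}}{\tau_0}.
$$

Taking square roots proves Proposition 7. ∎

### A.6 Theorem 8: uncapped rates

By (11), $j(w)=2/\sqrt\pi-w+o(w)$ as $w\downarrow0$. Also $j(w)\sim2\kappa w$ as $w\to\infty$. Thus $j$ extends to a positive continuous function on $[0,\infty)$. Its running mean has a minimum $\mathcal J\in(0,2/\sqrt\pi)$, attained at some $z_*>0$.

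Put $s=1/r$. By Lemma 1, as $D,s\to\infty$,

$$
j(s/D)\,\dot s\le(1+o(1))\frac{\lambda b}{2}, \tag{15}
$$

with equality when $\theta=1$. Let $s_T=\lambda bT/(2\mathcal J)$. By (Q1), we must show that the supremum of $s(T)$ is asymptotic to $s_T$.

**Attainment.** Use three phases.

1. Take $\eta=1$ until $r=T^{-1/4}$. By (Q3), this takes time $O(T^{3/4})$.
2. Take $\theta=2$ until $D=s_T/z_*$. By (7), this takes time $O(T^{3/4}\log T)$.
3. Take $\theta=1$ until $s=(1-\delta)s_T$, and then set $\eta=0$.

In the third phase, (3) and (4) give

$$
\frac{d\log D}{d\log I}=\frac F\lambda\le C(I^{-1}+D^{-2}).
$$

Since $I$ runs from $T^{1/2}$ to $O(T^2)$, the alignment changes by a factor $1+o(1)$. By (15), this phase lasts at most

$$
(1+o(1))\frac2{\lambda b}\int_0^{(1-\delta)s_T}j(z_*s/s_T)\,ds\le(1-c\delta)T .
$$

All three phases therefore finish before $T$, for every fixed small $\delta>0$ and large $T$.

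**Lower bound on the error.** It suffices to consider schedules with $s(T)\ge s_T/2$. By (6), $s\le CT$ throughout the run. Fix a small $\delta>0$, and let $\alpha_1$ be the last time with $s=\delta T$.

On $[\alpha_1,T]$, the quantity $I$ increases by at least $cT^2$. Hence (6) gives $D(T)\ge cT$, with $c$ independent of $\delta$.

We next show that $D$ is nearly constant on this interval. By (5) and (4),

$$
(\log r^2)'\ge2\lambda\omega-\frac{4\lambda^2br^2}{S}\ge2\lambda\omega-\frac{C}{\delta T}.
$$

Since $r(T)\le r(\alpha_1)$, this implies $\int_{\alpha_1}^T\omega\le C/\delta$. Moreover,

$$
(D^2)'=2\omega D^2F\le C\omega(1+D^2r^2).
$$

It follows that $D(T)^2-D(\alpha_1)^2\le C_\delta(1+D(T)^2/T^2)$. Thus $D\sim D(T)$ uniformly on $[\alpha_1,T]$.

As $s/D(T)$ is bounded, we may replace $D$ by $D(T)$ in (15). Integration gives

$$
(1+o(1))\frac{\lambda bT}{2}\ge\int_{\delta T}^{s(T)}j\big(s/D(T)\big)\,ds\ge\mathcal J\,s(T)-C\delta T .
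$$

Let $T\to\infty$ and then $\delta\downarrow0$. ∎

### A.7 Theorem 9: fixed dimension

Let $W$ and $\Theta$ have rows $(J_a-\bar J)/\sqrt N$ and $(J_a^*-\bar J^*)/\sqrt N$, where bars denote class averages. Write $W=D\Theta+V$, with $V$ orthogonal to $\Theta$ in the Frobenius inner product. Put $\rho=\|V\|_F$ and $h=\eta_\mu/N$, and take $N_0\ge\bar\eta$ so that $h\le1$.

Primes now denote values after one step:

$$
W'=W+hg\xi^\top,\qquad D'=D+h\Lambda,\qquad \Lambda=\frac{\sum_ap_a(u_y-u_a)}{K-1}\ge0 .
$$

#### A.7.1 The error controls the angle

We claim that, for $\rho>0$,

$$
\epsilon_g\ge c\min\{1,\rho/D_+\}. \tag{16}
$$

Suppose a centered matrix $M$ satisfies $(M_a-M_c)\cdot\xi=0$ on every teacher boundary $\{u_a=u_c=\max u\}$. Each boundary contains an open subset of its hyperplane, so $M_a-M_c=\ell_{ac}(J_a^*-J_c^*)$. Summing around triples shows that all $\ell_{ac}$ agree. Hence $M$ is a multiple of $\Theta$.

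If (16) fails, choose matrices $W_k$ of unit norm along which the ratio of its two sides tends to zero. By Fatou's lemma, any limit point almost surely gives the teacher label a maximal logit. Continuity and the preceding observation make this limit a positive multiple of $\Theta$.

After rescaling and passing to a subsequence, $W_k=\Theta+r_kU_k$, with $r_k\to0$ and $U_k\to U$. Here $U_k$ and $U$ have unit norm and are orthogonal to $\Theta$. Substitute $u_a-u_c=r_kx$ near one boundary. Fatou's lemma bounds $\liminf\epsilon_g(W_k)/r_k$ below by a positive multiple of the Gaussian integral of $|(U_a-U_c)\cdot\xi|$ over that boundary. This integral is positive for some pair, a contradiction.

If $D$ stays negative forever, (16) bounds the error away from zero and the theorem is immediate. Otherwise we restart at the first time with $D\ge0$. Put $d=1+D$.

#### A.7.2 Boundary-layer moments

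Condition on the past. In this subsection and the next, constants do not depend on $N$.

Choose a $2K$-dimensional subspace containing the teachers and the rows of $V$. Split $\xi=\xi_\parallel+\xi_\perp$ accordingly, so that $g$ depends only on $\xi_\parallel$. Let $Z=1+|\xi_\parallel|$, and let $G$ be the gap between the top two teacher fields. For any nonnegative function $f$,

$$
\mathbb E[e^{kZ}f(G)]\le C_k\int_0^\infty f,\qquad \Pr(G\le1/d,\ Z\le C)\ge c/d . \tag{17}
$$

For the first bound, sum over pairs and condition on $u_a-u_c$. For the second, require $u_1,u_2\in[0,2]$ and $|u_1-u_2|\le1/d$, with the other coordinates of $\xi_\parallel$ in $[-1,0]$.

For $a\ne y$, with $q_a=u_y-u_a\ge G$,

$$
p_a\le\min\{1,e^{-Dq_a+2\rho Z}\}\le CZ^3\Big(1+\frac{Dq_a}{1+\rho}\Big)^{-3}.
$$

The last inequality follows by treating $Dq_a\le4(1+\rho)Z$ and its complement separately. Together with (17), $|g|\le2$ and $\Lambda\le CZ$, this gives

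$$
\mathbb E[Z^k|g|]\le C_k\frac{1+\rho}{d},\qquad \mathbb E[Z\Lambda]\le C\min\Big\{1,\frac{(1+\rho)^2}{d^2}\Big\}. \tag{18}
$$

When $\rho\le1$, we also have

$$
ce^{-DG-2Z}\le|g|\le Ce^{-DG+2Z},\qquad |\mathbb E[g\cdot V\xi]|\le C\rho^2/d . \tag{19}
$$

The lower bound on $|g|$ comes from the probability assigned to the teacher's runner-up. For the last bound, let $g_0$ be the residual at $D\Theta$. Permutation symmetry makes $\mathbb E[g_0\xi^\top]$ a multiple of $\Theta$, so $\mathbb E[g_0\cdot V\xi]=0$. The softmax Jacobian has norm at most $2(1-p_y)$. Hence $|g-g_0|\le C\rho Ze^{-DG+2Z}$, and (17) applies.

#### A.7.3 A one-step inequality

Redefine $I=d^2/\rho^2$, and put $m=N-2K-2$ and $\sigma=mh^2/\rho^2$. We claim that, for $m$ large in terms of $K$,

$$
\mathbb E\,\frac{I'}{I}\le1+\frac{Ch-c\min\{1,\sigma\}\mathbf 1\{\rho\le1\}}{d}. \tag{20}
$$

Let $x=h\,g\cdot V\xi/\rho^2$ and $\tau=\sigma|g|^2$, so that $|x|\le Z\sqrt{\tau/m}$. Keeping two orthogonal components of $V'$ gives

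$$
\rho'^2\ge\rho^2(1+x)^2+h^2|g|^2|\xi_\perp|^2 .
$$

In particular, $\rho$ stays positive almost surely. Since $\mathbb E|\xi_\perp|^{-2}=1/m$, Jensen's inequality in the variable $|\xi_\perp|^{-2}$ yields

$$
\mathbb E\big[\rho^2/\rho'^2\mid\xi_\parallel\big]\le\psi:=\frac1{(1+x)^2+\tau}.
$$

From $1\le2(1+x)^2+2x^2$, we obtain $\psi\le3Z^2/(1+\tau)$. Also $(d'/d)^2\le1+ChZ^2/d$. Therefore

$$
\mathbb E[I'/I]\le\mathbb E\psi+Ch/d .
$$

Set $\psi_0=1/(1+\tau)$. The identity $\psi-\psi_0=-(2x+x^2)\psi\psi_0$ implies

$$
|\psi-\psi_0|\le\frac{CZ^4}{\sqrt m}\min\{\sqrt\tau,\tau^{-1}\},\qquad |\psi-\psi_0+2x|\le\frac{CZ^5}{\sqrt m}\,\tau . \tag{21}
$$

For the second bound, use $|1-\psi\psi_0|\le CZ^4\sqrt\tau$ when $\tau\le1$, and the first bound when $\tau>1$.

If $\rho>1$, then $\psi_0\le1$, (18) and (21) give $\mathbb E\psi\le1+Ch/d$.

If $\rho\le1$, then (17) and (19) give $\mathbb E\psi_0\le1-c\min\{1,\sigma\}/d$. There are two cases.

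- If $\sigma\le1$, the second bound in (21), with (18) and (19), gives
$$
\mathbb E[\psi-\psi_0]\le\frac{Ch}{d}+\frac{C\sigma}{\sqrt m\,d}.
$$
- If $\sigma>1$, the first bound in (21) gives
$$
\mathbb E|\psi-\psi_0|\le\frac C{\sqrt m}\,\mathbb E\Big[e^{CZ}\min\{\sqrt\sigma e^{-DG},\sigma^{-1}e^{2DG}\}\Big]\le\frac{C}{\sqrt m\,d}.
$$
Here we used (17), and the facts that the minimum is at most one and has integral at most $3/(2D)$ in $G$.

For large $m$, the terms containing $1/\sqrt m$ are absorbed by the negative term. This proves (20).

#### A.7.4 Almost-sure conclusions

Let $\Psi=d^2+\log(1+\rho^{-2})$. Concavity of the logarithm and $\rho^2/\rho'^2\le I'/I$ give

$$
\Psi'-\Psi\le Chd\,Z\Lambda+\frac{I'/I-1}{1+\rho^2}.
$$

For $\rho\le1$, (18) and (20) bound the conditional mean by $(Ch-c\min\{1,\sigma\})/d$. Choose $N_0$ so that $C\bar\eta/N\le c$, both here and in (20). Then $Ch-c\min\{1,\sigma\}$ is nonpositive if $\sigma\ge1$. If $\sigma<1$, maximizing over $h$ bounds it by $C\rho^2$.

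For $\rho>1$, the conditional mean is at most $Cd\min\{1,\rho^2/d^2\}$ directly. In all cases, (16) gives $\mathbb E\Psi'\le\Psi+Cd\,\epsilon_g^2$. Since $\sqrt\Psi\ge d$, we obtain the discrete counterparts of the budget and the speed limit:

$$
\mathbb E\sqrt{\Psi'}\le\sqrt\Psi+C\epsilon_g^2,\qquad \mathbb E I'\le I+Cd . \tag{22}
$$

We use two standard facts. Suppose $X_\mu,a_\mu\ge0$ are adapted and $\mathbb E[X_{\mu+1}\mid\mathcal F_\mu]\le X_\mu+a_\mu$. Put $A_\mu=1+\sum_{i<\mu}a_i$.

1. Almost surely, $X_\mu=O(A_\mu^{1+\delta})$ for every $\delta>0$. The nonnegative process $X_\mu/A_\mu^{1+\delta}$ has drift bounded by the summable sequence $a_\mu/A_{\mu+1}^{1+\delta}$, so it converges (Robbins and Siegmund, 1971).
2. $\Pr(X_\mu\ge x,\ A_\mu\le a)\le(X_0+a)/x$. To see this, stop at the first $i$ with $A_{i+1}>a$ and apply Markov's inequality.

On a path where the first fact holds for both inequalities in (22), take any $\nu<\min\{\nu_-,1/2\}$. Then $\sum_{i<\mu}\epsilon_{g,i}^2=O(\mu^{1-2\nu})$. It follows successively that

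$$
d_\mu\le\mu^{1-2\nu+o(1)},\qquad I_\mu\le\mu^{2-2\nu+o(1)} .
$$

By (16), $\nu_+\le1-\nu$. As in A.3, this yields $\nu_-+\nu_+\le1$.

Finally, consider the event that $\epsilon_{g,\mu}^2=o(1/(\mu\sqrt{\log\mu}))$. On this event, $\sum_{i<\mu}\epsilon_{g,i}^2=o(\sqrt{\log\mu})$. At the same time, (16) gives $\Psi_\mu\ge\log I_\mu\ge\log\mu$ for all large $\mu$.

Apply the second fact to $X_\mu=\sqrt{\Psi_\mu}$, with $x=\sqrt{\log\mu}$ and $a=\delta\sqrt{\log\mu}$. By Fatou's lemma, the event has probability at most $\delta$. Since $\delta>0$ is arbitrary, it has probability zero. ∎
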